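# The Exponential Cost of Combining Two Parity Conditions in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Piterman considered turn-based stochastic games in which one parity condition must hold surely and a second one almost-surely or limit-surely, with or without a restriction to finite memory. Assuming the Strong Exponential Time Hypothesis (SETH), we determine the base of the exponential in the running time of these four problems. If both conditions have priorities $0,\dots,d$, each problem can be solved in time $(2+\varepsilon)^d\,\mathrm{poly}(n)$, and under SETH none can be solved in time $(2-\varepsilon)^d\,\mathrm{poly}(n)$. The lower bound holds because games of indices $2a$ and $2b$ can test the satisfiability of any circuit with $\lfloor\log_2\binom{a+b}{a}\rfloor$ inputs. Under SETH the same construction excludes time $O(m^{a-\varepsilon})$ on games with $m$ edges when one index is fixed to $2a\ge4$. It also excludes time $(k!)^{1-\varepsilon}\mathrm{poly}(n)$ for Rabin and Streett games with $k$ pairs. For monotone circuits that solve non-stochastic games with two conditions, we prove without any hypothesis that the optimal base is 2.

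## 1 Introduction

**Combinations of winning criteria.** A controller for a stochastic system often has one requirement that may never fail and another that only has to hold with probability one, or with probability close to one. For two parity conditions this gives *sure-almost-sure* (SAS) and *sure-limit-sure* (SLS) winning. Finite memory is a real restriction for both, so there are four decision problems.

**Previous results and open questions.** Berthon, Randour and Raskin [3] placed SAS winning for Markov decision processes (MDPs) in NP ∩ coNP. Chatterjee and Piterman [9] showed that for games the four problems are coNP-complete. They reduced finite-memory SAS winning to non-stochastic games with a conjunction of two parity conditions. This gave a fixed-parameter algorithm, which is polynomial for logarithmic indices. Doyen and Guha [11] gave a recursive algorithm for general strategies, and membership in NP ∩ coNP when either index is fixed.

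These results leave open how far the dependence on the indices can be reduced. The known hardness proof [6] spends two priorities of each condition on every Boolean variable. For two conditions of index $d$ it therefore excludes, under SETH, only bases below $\sqrt2$. A lower bound of $2^{\Omega(d\log d)}$ is stated in [5], but its proof is not correct (Remark 4.4).

**Our results.** For indices $2a$ and $2b$ let $L=\binom{a+b}{a}$. Games have $n$ configurations and $m$ edges.

1. Satisfiability of a circuit with $s$ gates and $N\le\log_2L$ inputs reduces to a game of these indices and of size $O(s+abN)$. The reduction extends to any number of conditions (Theorem 3.1).
2. This gives the lower bounds in Table 1 under SETH. It also shows that the four problems are coW[P]-hard when parameterized by either index alone.
3. For two conditions of index $d$, monotone circuits of size $(2-\varepsilon)^d\mathrm{poly}(n)$ cannot decide the winner. This needs no hypothesis (Theorem 3.7).
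4. For every $\varepsilon>0$, all four problems can be solved in time $L\cdot2^{\varepsilon(a+b)}\mathrm{poly}(n)$, where the degree of the polynomial depends on $\varepsilon$ (Theorem 5.1).

| Setting | Impossible under SETH | Achievable |
|---|---|---|
| Four problems, both indices $d$ | $(2-\varepsilon)^d\mathrm{poly}(n)$ | $(2+\varepsilon)^d\mathrm{poly}(n)$ |
| Four problems, indices in a fixed ratio | $L^{1-\varepsilon}\mathrm{poly}(n)$ | $L^{1+\varepsilon}\mathrm{poly}(n)$ |
| Four problems, one index fixed to $2a\ge4$ | $O(m^{a-\varepsilon})$ | not matched here |
| Non-stochastic Rabin or Streett, $k$ pairs | $(k!)^{1-\varepsilon}\mathrm{poly}(n)$ | $(k!)^{1+o(1)}\mathrm{poly}(n)$ [16] |

**Table 1.** Summary of the time bounds.

The hard instances have no random configurations. So, under SETH, neither randomness nor the choice of criterion or memory changes the optimal base.

**Related works.** Games in which one player picks a clause and the other a literal go back to [12, 6]. The closest work is that of Casares et al. [5], who reprove a lower bound of Calude et al. [4]: under the Exponential Time Hypothesis (ETH), Rabin games cannot be solved in time $2^{o(k\log k)}\mathrm{poly}(n)$. From [5] we take the use of literals "$x$ precedes $y$" and the test of their consistency by cycles. We identify the orders that parity conditions can express, and we let the game compute the rank of the order, so that no bits are lost.

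The factor $L$ already occurs in the algorithm of [6], multiplied by $n^{O(a+b)}$. Our algorithm combines the Rabin fixpoint of Piterman and Pnueli [17] with the bounded-precision recursion of [15, 2]. A bound of the same kind for Rabin games was obtained with progress measures in [16]. Our treatment of random configurations adapts ideas from [7, 3, 11]. Optimal probabilities under sure constraints are studied in [19].

## 2 Background

A *stochastic game* is a finite graph $(V,E)$ without dead ends. Each configuration belongs to Player 0 (she), belongs to Player 1 (he), or is random. A random configuration gives positive probability to each of its edges. Strategies may be randomized, and a finite memory is updated deterministically. Logarithms are in base 2.

A *parity condition* of index $d$ is given by $\alpha:V\to\{0,\dots,d\}$. It requires the least priority seen infinitely often to be even.

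A *type* is a vector $\mathbf a=(a_1,\dots,a_k)$ of positive integers. A game of this type has parity conditions $W_1,\dots,W_k$ given by $\alpha_c:V\to\{0,\dots,2a_c\}$. We put
$$r=a_1+\dots+a_k,\qquad L=L(\mathbf a)=\frac{r!}{a_1!\cdots a_k!}.$$
A *conjunction game* has no random configurations, and Player 0 must satisfy all $k$ conditions on every play. Type $(1,\dots,1)$ gives exactly the Streett games with $k$ pairs, which are Rabin games for Player 1.

Let $k=2$. Player 0 wins *SAS* if she has a strategy that, against every opponent, satisfies $W_1$ on all possible plays and $W_2$ with probability 1. She wins *SLS* if for every $\delta>0$ she has a strategy that satisfies $W_1$ on all possible plays and $W_2$ with probability at least $1-\delta$. The *four problems* ask whether she wins SAS or SLS from a given configuration, with general or with finite-memory strategies.

An *end component* of an MDP is a strongly connected set of states that contains a cycle and is closed under random moves.

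**Theorem 2.1.** The following are known.

1. Conjunction games are determined. On their winning regions, Player 1 has a pure memoryless winning strategy and Player 0 has a pure finite-memory one [12, 6].
2. In stochastic games with one $\omega$-regular condition, pure finite-memory optimal strategies exist. For a parity condition they can be taken memoryless [8].
3. In a finite MDP, the states visited infinitely often almost surely form an end component. From inside any end component, some strategy almost surely visits exactly its states infinitely often [10].
4. Finite-memory SAS winning reduces in polynomial time to a conjunction game of the same type with $O(na_2)$ configurations [9, Theorem 4.4].
5. Suppose that in a finite MDP a parity condition holds almost surely from all states under all strategies. For every $\delta>0$ and odd priority $o$ there is $t$ such that, from all states and under all strategies, $o$ occurs $t$ times before any smaller priority with probability less than $\delta$ [11, Lemma 2].

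A finite-memory strategy that is sure for $W_1$ can be made pure without lowering its guarantee for $W_2$. To see this, apply item 2 to the product of the game with the memory, keeping only the moves that the strategy allows.

SETH [14] states that for every $\varepsilon>0$ there is $w$ such that satisfiability of $w$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.

## 3 Lower Bounds

### 3.1 From Circuits to Games

**Theorem 3.1.** Let $\mathbf a$ be a type with $k\ge2$. Let $C$ be a Boolean circuit with $s$ gates of fan-in at most two and $N$ inputs, where $1\le N\le\log L(\mathbf a)$. In time polynomial in $s+r$ one can construct a conjunction game of type $\mathbf a$, with $O(s)+r^{O(1)}$ configurations and edges, that Player 1 wins iff $C$ is satisfiable.

For $k=2$ the size is $O(s+a_1a_2N)$, and the construction time is within a polylogarithmic factor of this.

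For $k=2$, all four problems have the same answer as the conjunction game. If Player 0 wins it, she satisfies both conditions surely with finite memory. If Player 1 wins it, he can ensure that every play in $W_1$ is outside $W_2$.

We prove the theorem through three lemmas. Consider the pairs $(c,i)$ with $1\le c\le k$ and $1\le i\le a_c$. A *shuffle* is a linear order on them in which $(c,i)$ always precedes $(c,i+1)$. There are exactly $L$ shuffles.

For $x=(c,i)$ and $y=(c',j)$ with $c\ne c'$, the *literal* $[x<y]$ is true in the shuffles where $x$ precedes $y$. We give it the priorities
$$\alpha_c=2i-1,\qquad\alpha_{c'}=2j-2,\qquad\alpha_e=2a_e\quad(e\ne c,c').$$

**Lemma 3.2.** Let $K$ be a nonempty set of literals.

1. If some shuffle makes all of $K$ true, then $\min_K\alpha_c$ is odd for some $c$.
2. Otherwise there is a nonempty $K'\subseteq K$ such that $\min_{K'}\alpha_c$ is even for every $c$.

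*Proof.* (1) Among the left elements of the literals in $K$, let $x=(c,i)$ come first in the shuffle. A literal of $K$ with left element $(c,i')$ has $i'\ge i$, so its $c$-th priority is at least $2i-1$. If a literal of $K$ has right element $(c,j)$, then $x$ precedes $(c,j)$. So $j>i$, and its $c$-th priority is at least $2i$. The other literals have $c$-th priority $2a_c$. Hence $\min_K\alpha_c=2i-1$.

(2) Form a graph with the edges $(c,i)\to(c,i+1)$ and an edge $x\to y$ for each $[x<y]\in K$. A topological order would be a shuffle making $K$ true, so the graph has a cycle. Let $K'$ be the nonempty set of literals on this cycle.

Suppose a literal of $K'$ has odd $c$-th priority $2i-1$, so that its left element is $(c,i)$. The preceding literal on the cycle has right element $(c,j)$ for some $j\le i$. Its $c$-th priority is $2j-2<2i-1$. So no minimum over $K'$ is odd. ∎

Let $F$ be a circuit of AND and OR gates whose inputs are literals. The game $G_F$ has the gates and literals as configurations, and starts at the output gate. Player 0 chooses an input of each AND gate, and Player 1 an input of each OR gate. Each literal has a single edge, back to the output gate. Gates have priority $2a_c$ in every condition $c$.

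**Lemma 3.3.** Player 1 wins $G_F$ iff some shuffle makes $F$ true.

*Proof.* Every play visits literals infinitely often, and the literals it visits infinitely often determine the winner. If a shuffle makes $F$ true, Player 1 can keep the play among true gates and literals. He then wins by Lemma 3.2(1).

Conversely, let Player 1 win with a memoryless strategy, and let $K$ be the set of literals reachable under it. By induction on depth, every reachable gate is true whenever all of $K$ is true. Suppose that no shuffle makes all of $K$ true. From the output gate Player 0 can steer the play to any literal of $K$. She can thus visit in turn the literals of the set $K'$ of Lemma 3.2(2), and win. This is a contradiction. ∎

**Lemma 3.4.** One can construct a circuit of size $r^{O(1)}$, with literals as inputs and $N$ outputs, that takes every value in $\{0,1\}^N$ on some shuffle. For $k=2$, size $O(a_1a_2N)$ suffices.

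*Proof.* Since $2^N\le L$, it suffices to compute, modulo $2^N$, a bijection from shuffles to $\{0,\dots,L-1\}$. A shuffle is a word with $a_c$ occurrences of each letter $c$, and the literals determine this word. Its lexicographic rank is a sum of at most $kr$ multinomial coefficients. The rank is computable in time polynomial in $r$, and hence by a uniform circuit of polynomial size.

For $k=2$ there is a rank that is linear in the literals:
$$\sum_{i=1}^{a_1}\sum_{j=1}^{a_2}\binom{i+j-2}{i-1}\,[(2,j)<(1,i)].$$
Suppose that $t_i$ elements of the second chain precede $(1,i)$. Then the inner sum equals $\binom{t_i+i-1}{i}$, and $p_i=t_i+i-1$ is the position of $(1,i)$, counted from 0. The map $\{p_1<\dots<p_{a_1}\}\mapsto\sum_i\binom{p_i}{i}$ is the colexicographic rank, which is a bijection onto $\{0,\dots,L-1\}$.

The double sum takes $a_1a_2$ additions of $N$-bit numbers. Its coefficients are obtained modulo $2^N$ by Pascal's rule. ∎

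*Proof of Theorem 3.1.* Feed the outputs of Lemma 3.4 into $C$. The result is true on some shuffle iff $C$ is satisfiable.

Push all negations to the inputs, which at most doubles the size, and replace $\neg[x<y]$ by $[y<x]$. Express the constants true and false as $[x<y]\vee[y<x]$ and $[x<y]\wedge[y<x]$. Now apply Lemma 3.3. ∎

### 3.2 Conditional Lower Bounds

**Corollary 3.5.** Assume SETH, and let $\varepsilon>0$.

1. Fix a type $\mathbf b$ with $k\ge2$. Conjunction games of the types $t\mathbf b$, for $t\ge1$, cannot be solved in time $L^{1-\varepsilon}n^{O(1)}$. For $k=2$, neither can any of the four problems. In particular, time $(2-\varepsilon)^dn^{O(1)}$ is impossible for two conditions of index $d$.
2. Rabin and Streett games with $k$ pairs cannot be solved in time $(k!)^{1-\varepsilon}n^{O(1)}$.
3. Fix $a\ge2$. None of the four problems can be solved in time $O(m^{a-\varepsilon})$ when $W_1$ has index $2a$. The same holds when $W_2$ has index $2a$.

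*Proof.* For fixed $w$, a $w$-CNF formula with $N$ variables is a circuit of size $N^{O(1)}$. We apply Theorem 3.1 to it.

(1) Take the least $t$ with $L(t\mathbf b)\ge2^N$. Since $L(t\mathbf b)\ge2^t$, we have $r=O(N)$. Increasing one entry of a type by one multiplies $L$ by at most the new value of $r$. So $L\le2^NN^{O(1)}$, and the game has size $N^{O(1)}$. Satisfiability would be decided in time $2^{(1-\varepsilon)N}N^{O(1)}$ for every $w$, contrary to SETH. The last claim follows from $\binom d{d/2}\ge2^d/(d+1)$ for even $d$.

(2) Take the least $k$ with $k!\ge2^N$. Then $k\le N+1$ and $k!\le(N+1)2^N$, and we conclude as in (1).

(3) Take the type $(a,b)$ or $(b,a)$ with $b=a2^{\lceil N/a\rceil}$. Then $L\ge(b/a)^a\ge2^N$. The size of the game and its construction time are $2^{N/a}N^{O(1)}$. We may assume $\varepsilon\le1$, and the total time is then $2^{(1-\varepsilon/a)N}N^{O(1)}$. ∎

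Since Theorem 3.1 handles arbitrary circuits, it has consequences that do not depend on SETH.

**Corollary 3.6.** The following hold for each of the four problems.

1. It is coW[P]-hard when parameterized by the index of $W_1$ alone, or of $W_2$ alone.
2. A deterministic algorithm with running time $2^dn^{O(1)}/d^{\omega(1)}$ for two conditions of index $d$ would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

*Proof.* (1) Deciding whether a circuit with $M$ inputs accepts an assignment with exactly $a$ ones is W[P]-complete with parameter $a$ [13]. Naming the positions of the ones in binary turns this into satisfiability of a polynomial-size circuit with $N=a\lceil\log M\rceil$ inputs. Use the types from the proof of Corollary 3.5(3), where now $b\le2aM$.

(2) The least even $d$ with $\binom d{d/2}\ge2^N$ satisfies $N\le d\le2N$ and $2^d=O(N2^N)$. Circuit satisfiability would thus be decidable in time $2^Ns^{O(1)}/N^{\omega(1)}$. Williams [18] proved that such an algorithm for polynomial-size circuits implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. ∎

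### 3.3 An Unconditional Lower Bound

A *switched game* is a conjunction game with an initial configuration, in which some edges of Player 1 are *switches*. Each switch may be present or absent, and every configuration has an edge that is not a switch. Whether Player 1 wins is a monotone Boolean function of the switches.

Consider an algorithm that performs a predetermined sequence of unions, intersections and controllable-predecessor steps. It yields a monotone circuit for this function, with $O(m)$ gates per step. So a lower bound on monotone circuits applies to all such algorithms.

**Theorem 3.7.** Fix $t\ge3$. For every type with $k\ge2$ and $L$ large enough, there is a switched game of size $O(L^{2/t})+r^{O(1)}$ whose function requires monotone circuits of size $\Omega(L/(\log L)^t)$.

Consequently, for all $\varepsilon\in(0,1)$ and all $c$, switched games with two conditions of index $d$ do not have monotone circuits of size $O((2-\varepsilon)^dn^c)$.

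*Proof.* Let $M=2^{\lfloor(\log L)/t\rfloor}$. Use Lemma 3.4 with $N=t\log M$, and read its output as numbers $w_1,\dots,w_t\in\{1,\dots,M\}$. With variables $y_{uv}=y_{vu}$ for the edges of a graph on $M$ vertices, consider
$$\bigwedge_{i<j}\ \bigvee_{u\ne v}\bigl((w_i=u)\wedge(w_j=v)\wedge y_{uv}\bigr).$$
This circuit has size $O(M^2)+r^{O(1)}$. Remove its negations as in Theorem 3.1. The variables $y_{uv}$ remain unnegated.

Replace each $y_{uv}$ by an OR gate with an ordinary edge to false and a switch to true. By Lemma 3.3, Player 1 wins iff the graph described by the switches has a clique of size $t$.

For fixed $t$, Alon and Boppana [1] proved that this function requires monotone circuits of size $\Omega(M^t/(\log M)^t)$. As $L/2^t\le M^t\le L$, the first claim follows. For the second, choose $t$ with $(2-\varepsilon)2^{2c/t}<2$. ∎

## 4 A Matching Algorithm for Conjunction Games

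Passing to a product parity game multiplies the number of configurations by $L$, and the cost of the parity solver is then paid on this larger game. We work in the original graph and pay the factor $L$ once. Put $\ell=\lfloor\log n\rfloor$ and $B=\binom{\ell+r}{r}$.

**Theorem 4.1.** Conjunction games can be solved in time $O(LB^2r^2n^3m)$ and polynomial space. Switched games have monotone circuits of this size. For every $\varepsilon>0$ there is $c$ such that the bound is $O(L\,2^{\varepsilon r}n^c)$.

Define sequences by $\lambda_0=(0)$ and $\lambda_j=\lambda_{j-1},j,\lambda_{j-1}$. The number $j-e$ occurs $2^e$ times in $\lambda_j$.

**Lemma 4.2.** If positive integers $n_1,\dots,n_t$ have sum less than $2^{j+1}$, then $\lambda_j$ has a subsequence $j_1,\dots,j_t$ with $n_i<2^{j_i+1}$ for all $i$.

*Proof.* The case $j=0$ is immediate. If $j>0$ and the sum is less than $2^j$, use $\lambda_{j-1}$. Otherwise match the middle entry with the first $i$ such that $n_1+\dots+n_i\ge2^j$. The terms on either side of $n_i$ sum to less than $2^j$, so induction applies to both sides. ∎

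Let $\mathrm{Pre}(X)$ consist of the Player 0 configurations with all successors in $X$, and the other configurations with some successor in $X$.

For $Z,S\subseteq V$, the game $G(Z,S)$ is obtained as follows. Configurations in $Z$ become *losing sinks*, with all priorities 1. Configurations outside $Z\cup S$ become *winning sinks*, with priorities $2a_c$. The type does not change.

The following procedures approximate the region of Player 1 in $G(Z,S)$, with precisions $p$ and $q$. Here $u\le\mathbf a$ is a vector, $e_c$ is a unit vector, and brackets denote sets of configurations.

```
Solve(u, Z, S, p, q):
    X := Z
    for each entry p' of λ_p, in order:
        X := X ∪ (S ∩ Pre(X))
               ∪ ⋃_{c : u_c < a_c} Sub(u, c, X, S ∩ [α_c > 2u_c], p', q)
    return X

Sub(u, c, Z, S, p, q):
    R := [α_c = 2u_c + 1];   Y := Z ∪ S
    for each entry q' of λ_q, in order:
        Y := Solve(u + e_c, Z ∪ (S ∩ Y ∩ R ∩ Pre(Y)), (S ∩ Y) \ R, p, q')
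    return Y
```

The initial call is $\mathrm{Solve}(\mathbf0,\emptyset,V,\ell,\ell)$. In every call, $\alpha_c\ge2u_c$ holds on $S$ for all $c$. In Sub, the inequality is strict for the chosen $c$.

Let $D\subseteq S\setminus Z$. We call $D$ a *1-dominion* of $(Z,S)$ if Player 0 wins $G(Z,D)$ from no configuration of $D$. We call it a *0-dominion* if she wins $G((Z\cup S)\setminus D,D)$ from every configuration of $D$.

**Lemma 4.3.** Every call with arguments $Z,S,p,q$ returns a set between $Z$ and $Z\cup S$. This set contains every 1-dominion of size less than $2^{p+1}$, and is disjoint from every 0-dominion of size less than $2^{q+1}$.

The proof, given in the Appendix, cuts a dominion into layers and assigns the layers to loop iterations by Lemma 4.2.

*Proof of Theorem 4.1.* The two winning regions are dominions of $(\emptyset,V)$ of size less than $2^{\ell+1}$. So the initial call returns the region of Player 1.

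A call of Solve at depth $h\le r$ is identified by three things: a word $c_1\cdots c_h$, a sequence of $h$ iterations of Solve loops, and a sequence of $h$ iterations of Sub loops. Each word is a prefix of a shuffle, so there are at most $L$ words. The number of sequences of either kind is
$$\sum_{i_1+\dots+i_h\le\ell}2^{i_1+\dots+i_h}\le2^\ell\binom{\ell+h}{h}\le nB.$$
Hence Solve is called at most $(r+1)L(nB)^2$ times. Each call accounts for $O(kn)$ set operations of cost $O(m)$, and $k\le r$. The recursion depth is $O(r)$.

The sequence of operations does not depend on the switches. The only set difference is with the fixed set $R$. So the computation is a monotone circuit.

Finally, for $\eta>0$ the binomial theorem gives $B\eta^\ell\le(1+\eta)^{\ell+r}$. Thus $B\le(1+\eta)^rn^{\log(1+1/\eta)}$, and a small $\eta$ gives the last claim. ∎

Theorems 3.7 and 4.1 together show that, for two conditions of index $d$, the optimal base for monotone circuits is exactly 2.

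**Remark 4.4.** Corollary 4.5 in the arXiv version of [5] states that, under ETH, games with two parity conditions and $d$ priorities cannot be solved in time $2^{o(d\log d)}n^{O(1)}$. By Theorem 4.1, this statement would refute ETH. It also conflicts with the polynomial bound of [9] for logarithmic indices.

The colouring proposed there, whose verification is left to the reader, gives every literal an odd first priority and an even second one. It therefore does not distinguish consistent sets of literals from inconsistent ones. The results of [5] on Rabin games are not affected.

## 5 Sure-Almost-Sure and Sure-Limit-Sure Games

**Theorem 5.1.** For every $\varepsilon>0$ there is $c$ such that each of the four problems can be solved in time $O(L\,2^{\varepsilon r}n^c)$.

We use three lemmas, all proved in the Appendix. Let $\mathrm{Pos}(Z,S)$ be the set of configurations from which Player 0 cannot satisfy $W_1\cap W_2$ almost surely in $G(Z,S)$.

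**Lemma 5.2.** Almost-sure winning for $W_1\cap W_2$ reduces, in time polynomial in $n+r$, to finite-memory SAS winning in a game of the same type.

**Lemma 5.3.** Run the procedures of Section 4 with the single priority function $\alpha_1$, and with $\mathrm{Pos}(X,S)$ in place of $S\cap\mathrm{Pre}(X)$ in Solve. The initial call returns the configurations from which Player 0 does not win SAS with general strategies.

**Lemma 5.4.** Let $Z$ be the set of configurations from which Player 0 cannot satisfy $W_1$ surely.

1. She wins SLS with general strategies exactly outside $\mathrm{Pos}(Z,V)$.
2. Given $Z$, finite-memory SLS winning reduces in polynomial time to finite-memory SAS winning in a game of type $(a_1,a_2+1)$.

*Proof of Theorem 5.1.* For finite-memory SAS, combine Theorems 2.1(4) and 4.1. Polynomial factors in $r$ are absorbed by $2^{\varepsilon r}$. By Lemma 5.2, a bound of the same form holds for computing Pos.

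The recursion of Lemma 5.3 involves one condition. By the count in Theorem 4.1, it evaluates Pos $O(rn^3B^2)$ times. This settles general SAS, after rescaling $\varepsilon$.

The set $Z$ of Lemma 5.4 is computed by Theorem 4.1 with $k=1$, giving the random configurations to Player 1. Since $L(a_1,a_2+1)\le(r+1)L$, both SLS problems follow. ∎

**Corollary 5.5.** For every $\varepsilon>0$, the four problems can be solved in time $L^{1+\varepsilon}n^{O(1)}$ for indices in a fixed ratio, and in time $(2+\varepsilon)^dn^{O(1)}$ if both indices are $d$. Under SETH, neither the exponent 1 nor the base 2 can be lowered.

*Proof.* For a fixed ratio, $r=O(\log L)$. For equal indices, $r\le d+1$ and $L\le2^r$. Apply Theorem 5.1 and Corollary 3.5(1). ∎

## 6 Conclusions

For indices in a fixed ratio, and under SETH, the cost of combining two parity conditions is the number $L$ of ways to interleave their odd priorities, up to factors $L^\varepsilon\mathrm{poly}(n)$. For monotone circuits and non-stochastic games this holds unconditionally.

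We do not determine the exact complexity for very unequal indices, where the factor $B$ can exceed $L$. In particular, the bound $m^{a-\varepsilon}$ for one fixed index is not matched here. Our lower bounds do not apply to SAS or SLS winning in MDPs.

## A Appendix

### A.1 Proofs from Section 4

*Proof of Lemma 4.3.* We first record a monotonicity property.

**(M)** If $Z\subseteq Z'$ and $Z\cup S\subseteq Z'\cup S'$, then Player 0 wins $G(Z,S)$ wherever she wins $G(Z',S')$.

Indeed, she can keep her strategy. It never enters $Z'$, so any sink of $G(Z,S)$ that it meets is winning.

We argue by induction over the recursion. The bounds $Z$ and $Z\cup S$ on the result are immediate. They show that $X$ only grows and $Y$ only shrinks. For an inner call with arguments $Z',S',p',q'$, the induction hypothesis and (M) give two rules.

**(I)** Let $D$ be a 1-dominion of a pair $(Z^\circ,S^\circ)$, with $Z^\circ\subseteq Z'$, $D\subseteq Z'\cup S'$ and $|D|<2^{p'+1}$. Then the result contains $D$, because $D\setminus Z'$ is a 1-dominion of $(Z',S')$.

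**(II)** Let $D$ be a 0-dominion of a pair $(Z^\circ,S^\circ)$, with $Z'\cup S'\subseteq Z^\circ\cup S^\circ$, $D\cap Z'=\emptyset$ and $|D|<2^{q'+1}$. Then the result is disjoint from $D$, because $D\cap S'$ is a 0-dominion of $(Z',S')$.

In each step below, $D$ is a dominion of $(Z,S)$ within the size bound of the lemma.

*Step 1: Sub keeps a 1-dominion.* We have $D\subseteq\mathrm{Pre}(Z\cup D)$, since otherwise Player 0 could force a winning sink of $G(Z,D)$ in one move. Initially $D\subseteq Y$. If $D\subseteq Y$ before an iteration, then the inner call has $D\cap R\subseteq Z'$ and $D\setminus R\subseteq S'$. By (I), $D\subseteq Y$ afterwards.

*Step 2: Solve avoids a 0-dominion.* Initially $X\cap D=\emptyset$. While this holds, $X$ consists of losing sinks of $G((Z\cup S)\setminus D,D)$. Player 0 can avoid these from $D$, so $D\cap\mathrm{Pre}(X)=\emptyset$. The inner calls add nothing from $D$, by (II).

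*Step 3: Sub removes a 0-dominion.* We partition $D$ into nonempty layers $D_1,\dots,D_t$. Writing $Y_i=(Z\cup S)\setminus(D_1\cup\dots\cup D_{i-1})$, each $D_i$ will be either

- a single configuration of $R\setminus\mathrm{Pre}(Y_i)$, or
- a 0-dominion of $(Z,S\cap Y_i)$ that is disjoint from $R$.

Suppose that $D'=D\cap Y_i$ is nonempty and contains no layer of the first kind. By (M), Player 0 wins $G(Y_i\setminus D',D')$ from $D'$. Fix a starting configuration in $D'$ and a winning strategy. Consider the tree of finite plays that are possible under this strategy and stay in $D'$.

An infinite play in $D'$ that visits $R$ infinitely often violates $W_c$. So the tree has a node $h$ with no proper extension ending in $R$. If $h$ itself ends in $R$, then it ends in $\mathrm{Pre}(Y_i)$. Since the strategy avoids $Y_i\setminus D'$, the node $h$ then has a child in the tree, and we replace $h$ by that child.

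Let $D_i$ be the set of last configurations of $h$ and of its extensions in the tree. It is disjoint from $R$. From each of these plays the strategy remains winning, and it stays in $D_i$ unless it leaves $Y_i$. So $D_i$ is a layer of the second kind.

Assign the layers to iterations by Lemma 4.2. Inductively, $Y\subseteq Y_i$ when the iteration of $D_i$ begins. A layer of the first kind then lies outside $Z'\cup S'$. A layer of the second kind is removed by (II), as $Z'\subseteq Z\cup R$. In both cases $Y\subseteq Y_{i+1}$ afterwards.

*Step 4: Solve collects a 1-dominion.* Fix a memoryless strategy of Player 1 that wins $G(Z,D)$ from $D$. Let $D_1,\dots,D_t$ be the strongly connected components of the resulting graph on $D$. Order them so that the edges leaving $D_i$ lead into $Z_i=Z\cup D_1\cup\dots\cup D_{i-1}$. Then $D_i$ is a 1-dominion of $(Z_i,S)$.

Assign the components to iterations by Lemma 4.2. Inductively, $Z_i\subseteq X$ when the iteration of $D_i$ begins. If $D_i$ has no cycle, it is a single configuration of $S\cap\mathrm{Pre}(X)$ and is added.

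Otherwise some play consistent with the strategy visits exactly $D_i$ infinitely often. So $\min_{D_i}\alpha_c$ is odd for some $c$. Then $u_c<a_c$, and $\alpha_c>2u_c$ on $D_i$. By (I), the call of Sub for this $c$ adds $D_i$. ∎

### A.2 Proofs from Section 5

The *product* of a game with a pure finite-memory strategy of Player 0 is the finite MDP of reachable pairs of a configuration and a memory state.

*Proof of Lemma 5.2.* The construction is a variant of the gadget of [7]. Each random configuration $v$ keeps its priorities but is given to Player 0. There she either passes or places a *bet* $(i,w)$, where $1\le i\le a_1$ is its *level* and $w$ is a successor of $v$. The successor is then drawn as before.

After a bet, the play passes through a fresh configuration on its way to the successor. Its first priority is $2i-1$ if $w$ was drawn, and $2i-2$ otherwise. All other new priorities are maximal, so $W_2$ is unaffected.

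Suppose that a pure finite-memory strategy wins SAS in the new game. Assume that its product has an end component $C$ whose least original first priority is odd, say $2j-1$.

- If all bets in $C$ have level greater than $j$, a play visiting exactly $C$ infinitely often violates the sure condition.
- Otherwise let $i\le j$ be the least level of a bet in $C$. Take a play in $C$ that repeatedly follows a shortest path to a bet of level $i$ and then draws the announced successor. Its least recurring first priority is $2i-1$, which is again a violation.

So there is no such $C$, and the original $W_1$ holds almost surely. Ignoring the bets gives an almost-sure strategy for $W_1\cap W_2$.

Conversely, take a pure finite-memory almost-sure strategy for $W_1\cap W_2$. Every end component of its product has an even least first priority. We place bets on states of the product, by treating each strongly connected component $C$ that has a cycle as follows.

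- If the least first priority in $C$ is even, say $2e$, remove the states that have it.
- If it is odd, say $2i-1$, then $C$ is not an end component. Some random state of $C$ has a successor outside $C$, with configuration $w$. Place the bet $(i,w)$ there and remove this state.

Then recurse on the rest of $C$. Player 0 passes at the states that receive no bet.

The states that a play visits infinitely often lie in a deepest component $C$ of this recursion, and include a state removed from $C$. In the first case the play sees $2e$ infinitely often, and all bets in $C$ produce priorities at least $2e$. In the second case it sees $2i-2$ infinitely often, because it eventually stays in $C$, and nothing in $C$ produces a smaller priority. So the new first condition holds on every play. ∎

The remaining proofs use the monitoring idea of [3, 11], in the following form.

**Alarms.** Let $\sigma$ be a pure finite-memory strategy that satisfies $W_1$ almost surely, and let $\delta>0$. Apply Theorem 2.1(5) to its product. For every $h\ge0$ we obtain $t_h\ge2$ such that, against every opponent, the following event has probability at most $\delta2^{-h-1}$: from position $h$ on, some odd first priority occurs $t_h$ times before any smaller one.

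An *alarm* is raised as soon as one of these events occurs. It has probability at most $\delta$. Every play without an alarm satisfies $W_1$.

*Proof of Lemma 5.3.* Define dominions with respect to SAS winning. The SAS winning region and its complement are dominions of $(\emptyset,V)$, so it suffices to prove Lemma 4.3 for the modified procedures.

An SAS winning strategy satisfies $W_1$ on every possible play, so it avoids losing sinks. It also remains winning after every possible finite play. Hence (M), (I), (II) and Steps 1–3 hold as written, and (M) also holds for almost-sure winning. The range bound is kept because $X\subseteq\mathrm{Pos}(X,S)\subseteq X\cup S$. In Step 2 we need in addition that $D\cap\mathrm{Pos}(X,S)=\emptyset$. This holds because the strategy witnessing that $D$ is a 0-dominion also wins $G(X,S)$.

For Step 4, write $u$ for $u_1$. We partition the 1-dominion $D$ into nonempty layers. With $Z_i=Z\cup D_1\cup\dots\cup D_{i-1}$ and $D'=D\setminus Z_i$, each $D_i$ will be either

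- a single configuration of $D'\cap\mathrm{Pos}(Z_i,D')$, or
- a 1-dominion of $(Z_i,S)$ on which $\alpha_1>2u$.

Assign the layers to iterations by Lemma 4.2. Once $Z_i\subseteq X$, a layer of the first kind lies in $\mathrm{Pos}(X,S)$ by (M), and a layer of the second kind is added by (I). It remains to find a layer whenever $D'\ne\emptyset$.

Let $D''=D'\cap[\alpha_1>2u]$. The configurations of $D''$ from which Player 0 does not win $G(Z_i,D'')$ form a 1-dominion, since on reaching the rest of $D''$ she could switch to a winning strategy. So if there is no layer, she wins $G(Z_i,D'')$ from all of $D''$. She also satisfies $W_1\cap W_2$ almost surely in $G(Z_i,D')$ from all of $D'$.

As in [11], let her alternate two kinds of phases in $G(Z_i,D')$.

1. She follows a pure finite-memory almost-sure strategy until an alarm, with $\delta=1/2$. An alarm can only occur in $D''$.
2. She follows a winning strategy of $G(Z_i,D'')$ until the play enters $D'\setminus D''$.

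No play enters $Z_i$. A play with infinitely many phases has least recurring first priority $2u$. A play with a last phase satisfies $W_1$ by the choice of that phase. So $W_1$ holds surely.

The probability of at least $j$ alarms is at most $2^{-j}$. Almost surely there is thus a last phase, and $W_2$ holds almost surely in it. So Player 0 wins $G(Z_i,D')$ from $D'$. By (M) she also wins $G(Z,D)$ from $D'$, which contradicts that $D$ is a 1-dominion. ∎

*Proof of Lemma 5.4.* (1) A strategy that is sure for $W_1$ avoids $Z$. So SLS winning implies that $W_1\cap W_2$ has value 1 in $G(Z,V)$, and Theorem 2.1(2) gives almost-sure winning.

Conversely, Player 0 follows a pure finite-memory almost-sure strategy of $G(Z,V)$ until an alarm of probability at most $\delta$. The play is then outside $Z$, and she switches to a sure strategy for $W_1$.

(2) In $G(Z,V)$, increase all second priorities by 2. Whenever the play is about to enter a configuration outside $Z$, let Player 0 decide whether it first passes through a *flag* with priorities $(0,1)$. The configurations where she decides have maximal priorities. The sure condition is now "$W_1$ or infinitely many flags". The almost-sure condition is "$W_2$ and finitely many flags".

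Suppose that she wins this game with finite memory, and let $\delta>0$. By Theorem 2.1(5) there is $t$ such that $t$ flags occur with probability less than $\delta$. In the original game she simulates her strategy until the $t$-th flag, and then switches to a memoryless sure strategy for $W_1$. This uses finite memory, satisfies $W_1$ surely, and satisfies $W_2$ with probability at least $1-\delta$.

Conversely, let $U$ be the finite-memory SLS winning region, which is disjoint from $Z$. The *risk* of a strategy is the supremum, over opponents, of the probability that $W_2$ fails. There is $\gamma\in(0,1]$ such that, from outside $U$, every finite-memory strategy that is sure for $W_1$ has risk at least $\gamma$. Let $\rho\in(0,1]$ be a lower bound on the positive transition probabilities, and put $\theta=\gamma\rho$.

For $v\in U$, choose a pure finite-memory strategy $\sigma_v$ that is sure for $W_1$ and has risk at most $\theta/2$. Let $\varphi(x)$ be its risk from a state $x$ of its product. If $\varphi(x)<\theta$, then every successor $y$ has $\varphi(y)\le\varphi(x)/\rho<\gamma$. So the configuration of $y$ is in $U$.

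Player 0 follows $\sigma_v$ until the play is about to enter a state with $\varphi\ge\theta$. The configuration $w$ of that state is in $U$. She raises a flag and restarts with $\sigma_w$. This uses finite memory and satisfies the new sure condition.

Each phase ends with probability at most $1/2$, since it starts with risk at most $\theta/2$. So almost surely there are finitely many flags. A phase that never ends satisfies $W_2$ almost surely, because $\varphi=1$ on every end component that violates $W_2$. ∎
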